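# The Cost of the Beam Index: Rate Versus Efficiency of Phase-Only Multi-Beam Index Modulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An intelligent reflecting surface (IRS) can convey data by illuminating $K$ out of $N$ beams. If it controls only phases, part of the power misses the intended pattern. We ask how this loss depends on the fraction $r$ of the $\log\binom NK$ index bits in use, for $1\ll K\ll N$. We propose a scheme that adds mirror pairs of beams, in quadrature, to a fixed carrier pattern, and we prove a converse for all codebooks and all beam phases. The optimal efficiency is determined exactly for $r\le 3/14$ and for $r$ near $1$, and it is bounded in between. Mirror pairs alone are optimal precisely up to a critical rate $r_c\approx0.212$. For the fourth moment of the aperture field, the tradeoff is determined at every rate.

## I. Introduction

Beam-index modulation carries bits in the choice of the transmitted beam [2]. Gopi, Kalyani and Hanzo [1] implement it with two surfaces, of which $IRS_1$ illuminates selected elements of $IRS_2$. Their multi-symbol scheme activates $K$ elements using $K$ separate sub-surfaces, so each beam draws on only $1/K$ of the aperture. A single phase-only surface could form all $K$ beams jointly, but its efficiency would depend on the chosen set. Discarding the inefficient sets costs rate. Hence we ask: *how many index bits can be sent at a given efficiency?*

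Earlier work treats individual patterns. Wyrowski [3] bounded the efficiency of a phase-only element through the $L^1$ norm of the desired aperture field. Random phases [4] and lacunary beam sets [5] give efficiency $\pi/4$, and Sanders [6] reaches about $0.953^2$ with co-phased beams. Flat polynomials [7], [8] and chirps [9] give efficiency tending to one on contiguous sets, which carry a vanishing fraction of the index bits. Tradeoffs involving codebook size have been studied for single wide beams [10] and for the peak power of codes on a fixed set of subcarriers [11]. We know of no earlier result on the exponential number of beam sets that attain a given efficiency.

The contributions of this paper are as follows.

1. We propose three single-surface schemes. Adding data-selected beams to a flat carrier loses about $r/2$ of the power. Mirror pairs in quadrature reduce this loss to about $2r^2$.
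2. We prove that the index rate of any codebook forces a conditionally Gaussian component into the aperture field. This holds however slowly $K$ and $N/K$ grow.
3. We deduce the exact optimal efficiency at low and high rates, including the threshold $r_c$.
4. We obtain the exact optimal fourth moment at all rates.

**Table I. Comparison with earlier work.**

| | This paper | [1] | [3] | [4], [5] | [7]–[9] |
|---|---|---|---|---|---|
| One aperture forms all beams | ✓ | | ✓ | ✓ | ✓ |
| Data select the beam set | ✓ | ✓ | | | |
| Converse in terms of index rate | ✓ | | | | |

Section II introduces the model and the schemes, and Section III covers their implementation. Section IV contains the analysis, Section V gives numerical values, and Section VI concludes.

**Notations:** For functions on $\mathbb Z_N$, $\langle g\rangle$ is the average and $\|g\|_q^q=\langle|g|^q\rangle$. We put $e_k(n)=e^{2\pi ikn/N}$ and $\hat g(k)=\langle ge_{-k}\rangle$. We identify $\mathbb C$ with $\mathbb R^2$. The variables $Z_1,Z_2$ are independent standard Gaussians, and $t_+=\max(t,0)$. Subscripts on $F$ denote partial derivatives.

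## II. Proposed Multi-Beam Index Modulation Schemes

We make the following assumptions.

1. $IRS_1$ is a uniform linear array with $N$ reflection coefficients $\phi(n)$, where $|\phi(n)|=1$.
2. The elements of $IRS_2$ lie in its $N$ orthogonal beam directions, so element $k$ has gain $\hat\phi(k)$.
3. The number of active beams satisfies $K\to\infty$ and $L:=\log(N/K)\to\infty$. Thus $\log\binom NK\sim KL$.

A *codeword* is a $K$-set $S\subset\mathbb Z_N$ with unimodular numbers $(a_k)_{k\in S}$. Its nominal pattern $\mathbf b$ has entries $a_k/\sqrt K$ on $S$ and zero elsewhere. The corresponding aperture field is
$$f=K^{-1/2}\sum_{k\in S}a_ke_k .$$
The fraction of power radiated into the pattern $\mathbf b$ is $|\mathbf b^H\hat\phi|^2=|\langle\phi\bar f\rangle|^2$. Its maximum over $\phi$ is attained at $\phi=f/|f|$ and equals $\|f\|_1^2$, which we call the *efficiency*. We also study $\|f\|_4^4$, which is one plus the variance of the element power required to form $\mathbf b$ exactly.

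A *codebook* $\mathcal C$ is a nonempty collection of codewords with distinct sets $S$. A sequence of codebooks has *rate* $r$ if $\log|\mathcal C|\ge(r-o(1))KL$. Over all such sequences, define
$$\eta^*(r)=\sup\ \limsup\ \min_{\mathcal C}\|f\|_1^2,\qquad M^*(r)=\inf\ \liminf\ \max_{\mathcal C}\|f\|_4^4 .$$

Each of our schemes uses a *carrier*. This is a fixed set of beams whose field is real and has nearly constant modulus.

### A. Scheme A: Single Beams

The data select $rK$ beams, and the other $(1-r)K$ form the carrier.

### B. Scheme B: Mirror Pairs

For $r\le1/2$, the data select $rK$ pairs $\{k,-k\}$, and the other $(1-2r)K$ beams form the carrier. A pair has phases $a_{\pm k}=ie^{\pm i\varphi_k}$, so its field is purely imaginary. Each index now consumes two beams, but it perturbs the modulus of the carrier only to second order.

### C. Scheme C: Single Beams and Mirror Pairs

For $0\le m\le\min(r,1-r)$, the data select $(r-m)K$ single beams and $mK$ pairs. Schemes A and B are the cases $m=0$ and $m=r$.

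## III. Implementation of the Schemes

### A. Carrier Design

**Lemma 1.** For every $\varepsilon>0$ there is a constant $C$ with the following property. For all large $k$ there is a real-valued trigonometric polynomial $u$ with between $k-o(k)$ and $k$ terms, all of equal modulus, with frequencies in $[-Ck,Ck]$, such that $\|u\|_2=1$ and $\|u\|_4^4\le1+\varepsilon$.

*Proof.* See Appendix A. The method is adapted from the auxiliary-function construction in [8].

### B. Parameter Design

For $p,x,y\ge0$, let $X=\sqrt p+\sqrt{x/2}\,Z_1+i\sqrt{y/2}\,Z_2$, and put
$$F(p,x,y)=\mathbb E|X|,\qquad M(p,x,y)=\mathbb E|X|^4=p^2+p(3x+y)+\tfrac14(3x^2+2xy+3y^2).$$
Scheme C corresponds to $(p,x,y)=(1-r-m,\ r-m,\ r+3m)$. These are exactly the nonnegative triples with
$$x\le y,\qquad p+\tfrac12(x+y)=1,\qquad \tfrac14(3x+y)=r. \tag{1}$$
Let $\eta_0(r)$ be the maximum of $F^2$, and $M_0(r)$ the minimum of $M$, on the segment (1).

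**Lemma 2.** Scheme C approaches the efficiency $F^2$, and likewise the fourth moment $M$, at every point of (1). Hence $\eta^*\ge\eta_0$ and $M^*\le M_0$.

*Proof.* See Appendix A.

## IV. Rate–Efficiency Analysis

All our converses follow from one structural result.

**Theorem 1.** Consider codebooks of rate $r$, and let $r'<r$. Along a subsequence there are codewords for which $f(n)$, with $n$ uniform, converges in law to
$$U+\Sigma^{1/2}(Z_1,Z_2)^T,\qquad \Sigma=\tfrac s2\mathbf I+\Gamma .$$
Here $s\ge0$ is a constant, $\Gamma$ is a random positive semidefinite matrix, and $(U,\Gamma)$ is independent of $(Z_1,Z_2)$. With $V=\mathbb E\operatorname{tr}\Gamma$,
$$\mathbb E|U|^2+s+V\le1,\qquad r'\le s+\tfrac12V-\tfrac12\mathbb E(\operatorname{tr}\Gamma-2V)_+ . \tag{2}$$

*Proof.* See Appendix B.

Thus only Gaussian power supports index rate. Power that is not circular and uniform across the aperture supports at most half as much.

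**Theorem 2.**

1. There is an absolute constant $r_1<1$ such that $\eta^*(r)=\eta_0(r)$ for $r\in[0,3/14]\cup[r_1,1]$.
2. Let $\mathcal K_0,\mathcal K_1$ be the modified Bessel functions of the second kind, and put $z=(1-2r)/(8r)$. Let $r_c\approx0.212$ be the rate at which $2z(\mathcal K_1(z)/\mathcal K_0(z)-1)=3/4$. Scheme B is optimal if and only if $r\le r_c$. For $0<r\le r_c$,
$$\eta^*(r)=\Big(\mathbb E\sqrt{1-2r+2rZ_1^2}\Big)^2=\frac{4r}{\pi}z^2e^{2z}\big(\mathcal K_0(z)+\mathcal K_1(z)\big)^2 .$$
3. As $r\to0$ and as $r\to1$, respectively,
$$\eta^*(r)=1-2r^2+O(r^3),\qquad \eta^*(r)=\frac\pi4\Big(1+\frac{(1-r)^2}{7}\Big)+O((1-r)^3).$$
4. For every $r$,
$$\eta_0(r)\le\eta^*(r)\le\max_{0\le s\le1}\min\big\{F(1-s,s,s)^2,\ 0.787+0.265(1-2r+s)\big\}.$$

*Proof.* See Appendix C.

**Theorem 3.** For every rate,
$$M^*(r)=\begin{cases}1+8r^2,&0\le r\le1/8,\\[2pt] 2-\frac87(1-r)^2,&1/8\le r\le1.\end{cases}$$
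Scheme C attains this value with $m=\min\{r,(1-r)/7\}$.

*Proof.* See Appendix D.

The upper bounds on $\eta^*$ also apply to the weakest-beam gain $K\min_{k\in S}|\hat\phi(k)|^2$, since $a_k$ may be taken to be the phase of $\hat\phi(k)$. They also cover the co-phased patterns of [1].

## V. Numerical Results

Table II evaluates the limiting formulas. At $r=0.1$, mirror pairs reduce the loss from $0.22$ dB to $0.07$ dB. At $r=0.5$, where we do not determine $\eta^*$, the bounds differ by about $0.25$ dB.

**Table II. Efficiency and fourth moment.**

| $r$ | Scheme A | Scheme B | $\eta^*(r)$ | $M^*(r)$ |
|---|---|---|---|---|
| 0.1 | 0.951 | 0.984 | 0.984 | 1.080 |
| 0.2 | 0.908 | 0.945 | 0.945 | 1.269 |
| 0.5 | 0.822 | 0.637 | between 0.821 and 0.870 | 1.714 |
| 1 | $\pi/4$ | n/a | $\pi/4$ | 2 |

## VI. Conclusions

Every positive index rate costs efficiency on a phase-only surface, but at low rates the cost is only quadratic. We determined the optimal efficiency at low and high rates, and the optimal fourth moment at all rates. We have not proved that $\eta^*=\eta_0$ for $3/14<r<r_1$, and we have not computed $r_1$.

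## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Write $e(t)=e^{2\pi it}$. Let $\operatorname{sgn}\cos2\pi t=\frac4\pi\cos2\pi t+\rho(t)$, so that $\|\rho\|_4<1$. On the $d$-dimensional torus, every frequency of
$$\prod_j\operatorname{sgn}\cos2\pi t_j-\prod_j\rho(t_j)$$
has a coordinate equal to $\pm1$. Take $d$ large and then take a Fejér mean. This gives a real polynomial $H(t)=\sum_vc_ve(v\cdot t)$ with $\|H\|_4/\|H\|_2$ as close to one as desired. Its frequencies are $\pm v_1,\dots,\pm v_D$, and the $v_j$ are pairwise nonparallel.

Choose $\lambda_j^0$ orthogonal to $v_j$ and to no other $v_l$. Put $\lambda_j=\lambda_j^0+\tau h_jv_j$, where
$$h_j|v_j|^2\prod_{l\ne j}|v_j\cdot\lambda_l^0|=|c_{v_j}|^2 .$$
Then $\tau^{-1}\prod_j|v\cdot\lambda_j|\to|c_v|^2$ as $\tau\downarrow0$. Fix a small $\tau$ and adjust the moduli $|c_v|$ slightly, so that equality holds.

Choose $\lambda_0$ with rationally independent coordinates. Scale it so that the intervals between $v\cdot\lambda_0$ and $v\cdot(\lambda_0+\lambda_1)$ are disjoint. On $[0,1)^D$, set
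$$\Phi_n(x)=H\Big(n\lambda_0x_1+\tfrac n2\sum_j\lambda_jx_j^2\Big).$$
Expanding powers of $H$ gives $\|\Phi_n\|_q\to\|H\|_q$ for $q=2,4$, because every nonzero frequency produces a nonconstant polynomial phase.

Each term of $\Phi_n$ is a product of chirps $e(n(ax+bx^2/2))$ with $b\ne0$. For each integer $k$ strictly between $na$ and $n(a+b)$, replace the $k$th Fourier coefficient of the chirp by the corresponding Fresnel integral over $\mathbb R$. This has modulus $(n|b|)^{-1/2}$. Replace the other coefficients by zero.

By van der Corput's estimates, the change is $O(\min(n^{-1/2},1/j))$ at distance $j$ from the nearer band edge. Its $\ell^{4/3}$ norm tends to zero, so the $L^4$ error tends to zero by the Hausdorff–Young inequality.

The resulting polynomial is real. It has $(c+o(1))n^D$ terms for some $c>0$, each of modulus $(\tau n^D)^{-1/2}$, with frequencies in a box $[-C_1n,C_1n]^D$. Substitute $x_j=R^{j-1}x$ with $R=\lfloor4C_1n\rfloor+1$. This preserves the $L^2$ and $L^4$ norms and gives frequencies $O(n^D)$. Take the largest $n$ giving at most $k$ terms, and normalize. ∎

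*Proof of Lemma 2.* Use Lemma 1 with $k=\lfloor pK\rfloor$, omitting the carrier if $p=0$. Since $K=o(N)$, its $L^2$ and $L^4$ norms are unchanged on $\mathbb Z_N$. In particular, $\||u|-1\|_2\le\|u^2-1\|_2\le\sqrt\varepsilon$.

Use $\lfloor mK\rfloor$ pairs, and fill the remaining places with single beams. Select the single beams and the pair representatives as distinct integers in $(CK,N/2)$. This gives $\exp((r-o(1))KL)$ sets.

For each set, draw the free phases independently and uniformly. The law of the data field at $n$ depends neither on $n$ nor on the set. It converges, with all moments, to a centered Gaussian with covariance $\operatorname{diag}(x/2,y/2)$. Hence the expectations of $\|f\|_1$ and $\|f\|_4^4$ are within $O(\sqrt\varepsilon)+o(1)$ of $F$ and $M$. For either criterion, some choice of phases does at least as well as the expectation. ∎

## Appendix B: Proof of Theorem 1

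We combine the spread-family argument of [12], [13], the fingerprint idea of the container method [14], and the characteristic-function form of Stein's method [15].

Put $\delta=(r-r')/2$ and $Q=\lfloor\min(K,L)^{1/2}\rfloor$. Round all phases to $Q$th roots of unity. This changes each $f$ by $o(1)$ in $L^2$.

### 1) A common core

Let $\mathcal C(C)$ consist of the codewords whose sets contain $C$. Choose $C$ to maximize $|\mathcal C(C)|e^{\delta L|C|}$. Then
$$|\mathcal C(C)|\ge\exp((r'+\delta-o(1))KL).$$
Write $P=S\setminus C$. Below, "almost all" means a fraction $1-o(1)$ of $\mathcal C(C)$.

By maximality, a given set $T$ lies in $P$ for at most a fraction $e^{-\delta L|T|}$ of these codewords. A union bound gives the following property.

**(S)** Let $\mathcal T$ be a family of at most $\exp((\gamma+o(1))KL)$ sets, and let $\varepsilon>\gamma/\delta$. Then almost all $P$ contain no $T\in\mathcal T$ with $|T|\ge\varepsilon K$.

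### 2) Clusters

Consider the $2N$ maps $k\mapsto d\pm k$. A list of maps defines a graph on $P$, in which each point is joined to those of its images that lie in $P$. Call the components *clusters*.

Start with the empty list. Add a map whenever doing so reduces the number of clusters by at least $K/Q$. At most $Q$ maps are added. Let $B(k)$ be the final cluster of $k$, and let $P_b$ be the union of the clusters of size at most $b$. Any further map $\psi$ joins fewer than $2K/Q$ clusters to other clusters. Hence
$$\#\{k\in P_b:\psi(k)\in P\setminus B(k)\}\le2bK/Q. \tag{3}$$

Consider sets of at most $K$ points that have at most $j$ components under some $Q$ maps. Such a set is specified by the maps, one root per component, and $2Q$ bits per point in a breadth-first search. The number of these sets is therefore at most
$$(2N)^Q(K+1)e^{jL+K}4^{QK}=\exp(jL+o(KL)).$$
It follows that almost all $P$ have at least $r'K$ clusters. Moreover, $P\setminus P_b$ has at most $K/b$ clusters. For each fixed $b$, (S) then shows that almost all $P$ satisfy
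$$|P\setminus P_b|\le2K/(\delta b). \tag{4}$$

### 3) Decorrelation of the clusters

For $T\subset S$, let $f_T=K^{-1/2}\sum_{k\in T}a_ke_k$. Fix $\xi,\theta\in\mathbb R^2$ with $\theta\neq0$, an integer $b$, and $\varepsilon>0$. Put $w_T=\theta\cdot f_T$, $w_k=w_{\{k\}}$ and $w=w_P$. Then $|w_k|\le|\theta|/\sqrt K$, and Parseval's identity gives
$$\sum_{k\in P}|K\langle Gw_k\rangle|^2\le|\theta|^2K\|G\|_2^2\quad\text{for every }G. \tag{5}$$
For $d\in\mathbb Z_N$, put
$$h=e_d\,e^{i\xi\cdot f_C},\qquad \rho_k=K\big\langle he^{i(w-w_{B(k)})}w_k\big\rangle .$$

**Claim.** For almost all codewords, every $d$ satisfies $\#\{k\in P_b:|\rho_k|>\varepsilon\}\le\varepsilon K$.

The idea is that a small sample of $P$ would predict the beams with large $\rho_k$, contrary to (S).

Fix $0<t<\min(\delta\varepsilon/4,1/(4b))$. Let $A$ contain each point of $P$ independently with probability $t$. Put
$$G_A=he^{iw_A/t},\qquad \tilde\rho_k=K\langle G_{A\setminus B(k)}w_k\rangle,\qquad \kappa=\exp\Big(-\frac{(1-t)|\theta|^2|P|}{4tK}\Big).$$
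Note that $\kappa\ge\kappa_0:=e^{-|\theta|^2/(4t)}$. We show that, uniformly in the codeword and in $d$,
$$\sum_{k\in P_b}\mathbb E|\tilde\rho_k-\kappa\rho_k|^2=o(K). \tag{6}$$
Implied constants may depend on $\theta,b,t,\varepsilon$.

*Mean.* We have $\mathbb EG_{A\setminus B}=h\prod_{j\in P\setminus B}m_j$, where
$$m_j=1-t+te^{iw_j/t}=\exp\Big(iw_j-\frac{1-t}{2t}w_j^2+O(K^{-3/2})\Big).$$
The map $j\mapsto2j$ is at most two-to-one. Hence $\sum_jw_j^2$ differs from $|\theta|^2|P|/(2K)$ by $O(K^{-1/2})$ in $L^2$, and so
$$\prod_{j\in P}m_j=\kappa e^{iw}+R,\qquad\|R\|_2=O(K^{-1/2}).$$
For $|B|\le b$ we also have $\prod_{j\in B}m_j^{-1}=e^{-iw_B}+O(1/K)$. Therefore
$$\mathbb E\tilde\rho_k=\kappa\rho_k+K\langle hRw_k\rangle+O(K^{-1/2}).$$
By (5), the squared biases sum to $O(1)$.

*Variance.* By the Efron–Stein inequality, $\operatorname{Var}\tilde\rho_k\le\sum_{j\in P\setminus B(k)}\mathbb E|D_{jk}|^2$, where $D_{jk}$ is the change caused by toggling the membership of $j$ in $A$. Explicitly,
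$$D_{jk}=K\big\langle(G_A+\Delta_k)(\pm iw_j/t+R_j)w_k\big\rangle .$$
Here $\Delta_k=G_{A\setminus B(k)}-G_A=O(K^{-1/2})$ does not depend on $j$, and the Taylor remainder $R_j=O(1/K)$ does not depend on $k$. We sum the squares of the four resulting terms over $j$ and $k$.

- The term $\Delta_kw_jw_k$ contributes $O(1)$, by (5) in the index $j$.
- The term $G_AR_jw_k$ contributes $O(1)$, by (5) in the index $k$.
- The term $\Delta_kR_jw_k$ contributes $O(1)$, by the pointwise bounds.
- The term $G_Aw_jw_k$ is $O(\sum_{\pm,\pm}|\hat G_A(\pm j\pm k)|)$. By (3), each frequency arises from $O(K/Q)$ pairs $(j,k)$. Since $\|G_A\|_2=1$, the contribution is $O(K/Q)$.

This proves (6).

Now suppose that a codeword violates the claim for some $d$. For $k\in P_b$, the sample misses $B(k)$ with probability at least $3/4$, and in that case $\tilde\rho_k=K\langle G_Aw_k\rangle$. Also, $|A|\le2tK$ with probability $1-o(1)$. By (6) and Markov's inequality, there is an $A$ with $|A|\le2tK$ such that at least $\varepsilon K/2$ points of $P$ lie in
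$$\Big\{k:\ \max_\pm|\hat G_A(\pm k)|>\frac{\kappa_0\varepsilon}{2|\theta|\sqrt K}\Big\}.$$
By Parseval's identity, this set has $O(K)$ points. It is determined by $d$, by $A$, and by the phases on $A\cup C$. The subsets of all such sets thus form a family of size at most
$$Ne^{2tKL+O(K)}Q^K=\exp((2t+o(1))KL).$$
Since $\varepsilon/2>2t/\delta$, (S) proves the claim.

### 4) The Gaussian limit

Let $\Sigma=\sum_Bf_Bf_B^T$, summed over all clusters. Then $\theta^T\Sigma\theta=\sum_Bw_B^2$. For $|B|\le b$, Taylor expansion gives
$$K^{-1}\sum_{k\in B}\rho_k=\langle he^{iw}(w_B-iw_B^2)\rangle+O(K^{-3/2}).$$
We have $\rho_k=K\langle he^{iw}w_k\rangle+O(1)$, so (5) yields $\sum_{P_b}|\rho_k|^2=O(K)$, with a constant depending only on $\theta$ and $b$. The claim and the Cauchy–Schwarz inequality now give
$$K^{-1}\sum_{P_b}|\rho_k|\le\varepsilon+O_{\theta,b}(\sqrt\varepsilon).$$
By (4), the larger clusters contribute $O(b^{-1/2})$ to $w-i\theta^T\Sigma\theta$ in $L^1$.

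Let $\varepsilon\to0$ and then $b\to\infty$. A diagonal choice gives codewords that satisfy the conclusions of Step 2 and, for all rational $\xi,\theta$,
$$\max_d\big|\big\langle e_d\,e^{i(\xi\cdot f_C+\theta\cdot f_P)}(\theta\cdot f_P-i\theta^T\Sigma\theta)\big\rangle\big|\to0. \tag{7}$$

By linearity, $e_d$ may be replaced in (7) by any sequence of functions with bounded Wiener norm $\sum_k|\hat g(k)|$. Let $\Sigma_b$ be the part of $\Sigma$ coming from $P_b$. Its entries have Wiener norm at most $b$. Since this norm is submultiplicative, $\exp(i\operatorname{tr}(J\Sigma_b))$ is such a sequence for each real matrix $J$.

By (4), $\limsup\|\Sigma-\Sigma_b\|_1=O(1/b)$. Hence $\Sigma$ is uniformly integrable, and we may replace $\Sigma_b$ by $\Sigma$ in the multiplier.

Pass to a subsequence on which $(f_C,f_P,\Sigma)$ converges in law to $(U,W,\Sigma)$. For all $\xi,\theta,J$, by continuity,
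$$\mathbb E\big[e^{i(\xi\cdot U+\operatorname{tr}J\Sigma+\theta\cdot W)}(\theta\cdot W-i\theta^T\Sigma\theta)\big]=0 .$$
The conditional characteristic function $\varphi$ of $W$ given $(U,\Sigma)$ therefore satisfies $\theta\cdot\nabla\varphi=-(\theta^T\Sigma\theta)\varphi$. Integration along rays gives $\varphi(\theta)=e^{-\theta^T\Sigma\theta/2}$.

### 5) The rate

Suppose that $sK$ points form singleton clusters and that $VK$ points lie in larger clusters. Pass to a subsequence on which $s$ and $V$ converge. The singletons contribute $\frac s2\mathbf I+O(K^{-1/2})$ to $\Sigma$ in $L^2$. Let $\Gamma$ be the contribution of the other clusters.

For a cluster of size $n\ge2$, the function $K|f_B|^2$ lies in $[0,n^2]$ and has mean $n$. By convexity,
$$\langle(K|f_B|^2-2n)_+\rangle\le n-2 .$$
Summing over these clusters shows that their number is at most
$$\tfrac K2\big(V-\langle(\operatorname{tr}\Gamma-2V)_+\rangle\big).$$
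There are at least $r'K$ clusters in total, and $\|f_C\|_2^2=1-s-V$. Uniform integrability and Fatou's lemma give (2). ∎

## Appendix C: Proof of Theorem 2

We use Lemma 3 of Appendix E. Since $\|f\|_2=1$, the $L^1$ norms converge in Theorem 1. By Lemma 3(a), it suffices to bound $\mathbb EF(p,x,y)$, where $p=|U|^2$ and $x\le y$ are the eigenvalues of $2\Sigma$. The bounds are continuous in the rate and are trivial at rate zero, so we write $r$ for $r'>0$.

### 1) An auxiliary function

Put
$$g(\kappa)=F(1,0,2\kappa)^2=\mathbb E\sqrt{(1+\kappa Z_1^2)(1+\kappa Z_2^2)} .$$
Let $\beta=g'$, $\alpha=g-\kappa g'$ and $\vartheta_0=\beta/\alpha$. At any point $(q,0,2\kappa q)$ we have $\alpha=2FF_p$ and $\beta=4FF_y$.

The function
$$-\beta'=\tfrac14\mathbb E\Big[(Z_1^2-Z_2^2)^2\big((1+\kappa Z_1^2)(1+\kappa Z_2^2)\big)^{-3/2}\Big]$$
is positive and decreasing. Hence $\beta$ is convex and decreasing, $\alpha$ is increasing, and $\vartheta_0$ decreases strictly from $1$.

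With $z=1/(4\kappa)$, the standard Bessel integrals give
$$g=\frac z{2\pi}e^{2z}(\mathcal K_0+\mathcal K_1)^2,\qquad\beta=\frac2\pi z^2e^{2z}(\mathcal K_1^2-\mathcal K_0^2),$$
$$\vartheta_0=2z\Big(\frac{\mathcal K_1}{\mathcal K_0}-1\Big),\qquad-\beta'=8z^2\beta\Big(1-\frac1{\vartheta_0(1+\kappa\vartheta_0)}\Big).$$
We need only two evaluations.

| $\kappa$ | $\mathcal K_0(z)$ | $\mathcal K_1(z)$ | $\alpha$ | $\beta$ | $\vartheta_0$ | $-\beta'$ |
|---|---|---|---|---|---|---|
| 1/4 | 0.421024 | 0.601907 | 1.0130 | 0.8704 | 0.8593 | 0.2924 |
| 3/4 | 1.276584 | 2.708507 | 1.0513 | 0.7862 | 0.7478 | 0.1001 |

In particular, $\beta(3/4)>\pi/4$. On $[0,3/4]$ we have $-\vartheta_0'\ge-\beta'/\alpha\ge0.095$. The root $\kappa_c$ of $\vartheta_0=3/4$ therefore lies in $(0.72,0.75)$, and $r_c=\kappa_c/(2+2\kappa_c)<3/14$.

### 2) Rates $r\le3/14$

Let $v=(x+y)/2$. After replacing $s$ by $\min(s,r)$, (2) gives
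$$x,y\ge s,\qquad \mathbb Ev\ge2r-s,\qquad \mathbb E(p+v)\le1 .$$
Consider the point $B_s=(1-2r+s,\ s,\ 4r-3s)$ of (1). At this point put $\mu=F_p$, $\mu'=2F_y$ and $\vartheta=\mu'/\mu\le1$. Define
$$\Psi=F-\mu p-\mu'v .$$
We show that $B_s$ maximizes $\Psi$ on $\{p\ge0;\ x,y\ge s\}$. Averaging then gives $\mathbb EF\le F(B_s)\le\sqrt{\eta_0(r)}$.

A maximizer exists, and by Lemma 3(a) we may take $x\le y$. By Lemma 3(c), it has $x=s$ or $p=0$. If $x=s$, concavity gives $\Psi\le\Psi(B_s)$. If $p=0$, then
$$\Psi\le\tfrac12\sqrt{\pi v}-\mu'v\le\pi/(16\mu').$$
It therefore suffices to prove
$$4\mu'\Psi(B_s)\ge\pi/4. \tag{8}$$

Put $\tilde p=1-2r+3s/2$ and $\tilde\kappa=2(r-s)/\tilde p\le3/4$. The function $(1-sz)_+^{1/2}e^{sz/2}$ is nonincreasing in $z$ and at most one. Lemma 3(b) thus gives
$$\mu\le F_p(\tilde p,0,2\tilde\kappa\tilde p),\qquad\vartheta\ge\vartheta_0(\tilde\kappa).$$
Consequently,
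$$4\mu^2\le\frac{\alpha(\tilde\kappa)}{\tilde p+2(r-s)\vartheta_0(\tilde\kappa)}\le\frac{1.052}{1-0.51r}<1.2 .$$
Write $\vartheta=\vartheta_0(\kappa)$ with $\kappa\le\tilde\kappa$. The last inequality and $r\le3/14$ imply
$$s\le\frac47\cdot\frac{3/4-\kappa}{2+1.5\kappa}. \tag{9}$$

Choose $q$ with $F_p(q,0,2\kappa q)=\mu$. This derivative equals $\mathbb E(1+\kappa Z_1^2)^{-1/2}/(2\sqrt q)$, so $q\ge\tilde p>s/2$. Lemma 3(b) gives $F_x+F_y\ge F_p/2$, and hence
$$F(q-s/2,\ s,\ s+2\kappa q)\ge F(q,0,2\kappa q).$$
The point on the left lies in the plane $x=s$, where $B_s$ is optimal. Euler's identity at $(q,0,2\kappa q)$ now yields
$$4\mu'\Psi(B_s)\ge\beta(\kappa)-4\mu'(\mu'-\mu/2)s\ge\beta(\kappa)-1.2\,\vartheta(\vartheta-\tfrac12)s .$$

For $\kappa\in[1/4,3/4]$ we have $\vartheta\le0.86$. By (9), the subtracted term is at most $0.09(3/4-\kappa)$, whereas $\beta-\pi/4\ge0.1(3/4-\kappa)$.

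For $\kappa\in[0,1/4]$, the subtracted term is at most $0.6$ times the right side of (9). This is a convex function of $\kappa$, with endpoint values below $0.129$ and $0.073$. On the other hand, $\beta-\pi/4\ge0.084+0.29(1/4-\kappa)$. This proves (8).

### 3) The threshold

By Lemma 3(b),
$$\frac d{ds}F(B_s)=F_p+F_x-3F_y=\tfrac12F_p(3+\chi-4\vartheta).$$
For $r_c<r<1/2$ this is positive at $s=0$, so Scheme B is not optimal. At $r=1/2$ its efficiency is $2/\pi<\pi/4$.

For $r\le r_c$ we have $\kappa_c-\tilde\kappa\ge(2+1.5\kappa_c)s/\tilde p$ and $\tilde p\le1.14(1-2r+s)$. Hence
$$4\vartheta-3\ge0.38(\kappa_c-\tilde\kappa)\ge\frac{1.17s}{\tilde p}\ge\frac s{1-2r+s}\ge\chi .$$
So $s=0$ is optimal. This proves Part 2.

### 4) The general bound

Apply Step 2 with $r=3/14$ and $s=0$. By homogeneity, it gives $F^2\le1.052p+0.787v$ everywhere. Averaging gives the linear bound in Part 4.

Next, $2F_x,2F_y\le F_p$ implies $F(p,x,y)\le F(p+v-s,s,s)$. Jensen's inequality gives the other bound. The same derivative inequalities show that $\eta_0$ is nonincreasing.

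### 5) Rates near one

From now on, $x\le y$ denote the eigenvalues of $2\Gamma$, and $v=(x+y)/2$ has mean $V$. By (2), $V\le2(1-r)$ and $s\ge2r-1$. Thus $V/s$ is small when $r$ is near one.

Put $\varepsilon=10^{-3}$ and $\mathcal G=\{v\le12V\}$, and define
$$\theta=(\tfrac13+\varepsilon)x\mathbf 1_{\mathcal G},\qquad\sigma=\mathbb E\theta,\qquad c=\tfrac16\mathbb E(v-2V)_+,$$
$$P=1-s-V,\qquad Y=2V-2c-3\sigma .$$
Then $c\le V/6$ and $\sigma\le5V/12$, so $\sigma\le Y$. The triple $(P+c+\sigma,\ s+\sigma,\ s+Y)$ satisfies (1) at the rate $s+(V-c)/2\ge r$. By (11) below, it suffices to prove that for all $u>0$,
$$\mathbb E\Lambda(p,u+s+x,u+s+y)\ge\Lambda(P+c+\sigma,u+s+\sigma,u+s+Y). \tag{10}$$

Rescale so that $u+s=1$. The rescaled $V$ is small, uniformly in $u$. Apply Jensen's inequality in the form
$$-\log\mathbb E\Lambda\le\mathbb E[\nu\log(\nu/\Lambda)],\qquad\nu=\frac{1+\theta}{1+\sigma}.$$
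Since $\theta\le x$ and $\mathbb Ep\le P$, inequality (10) follows from $\mathbb EI\ge0$, where $w=v-V$ and
$$I=c+\theta+\frac w{1+2V}-(1+\theta)\Big[\log\frac{1+\theta}{1+\sigma}+\frac12\log\frac{(1+x)(1+y)}{(1+\sigma)(1+Y)}\Big].$$
Set $I_0=3V\sigma-3\sigma^2+c(2V-c-3\sigma)$, which is at most $2V^2$.

Outside $\mathcal G$, for $V\le1/24$,
$$I\ge v-\log(1+v)-2Vv-2V^2\ge2Vv-2V^2\ge I_0 .$$

On $\mathcal G$, $I$ is analytic in $(x,w,\sigma,c,V)$, and all these variables are $O(V)$. It is $O(w^2)$ when $x=\sigma=c=0$. Each Taylor monomial is therefore divisible by $x$, $\sigma$, $c$ or $w^2$. With $\zeta=w-2x/3$, expansion gives
$$I=I_0+\zeta^2-Vx-\theta c-\varepsilon x(\zeta+x)-\tfrac12\varepsilon^2x^2+O\big(V^2(x+\sigma+c)+Vw^2\big).$$

Put $X=\mathbb E[x\mathbf 1_{\mathcal G}]$ and $H=\mathbb E[\zeta^2\mathbf 1_{\mathcal G}]$. Since $\mathbb E[\zeta\mathbf 1_{\mathcal G}]\le-2X/3$, we have $H\ge4X^2/9$. Hence $3\sigma^2\le0.8H$.

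On $\mathcal G$ we have $x\le12V$ and $x\le\frac32(V+(v-2V)_++|\zeta|)$. These imply
$$x|\zeta|\le0.1Vx+30\zeta^2,\qquad x|\zeta|+1.01x^2\le2Vx+19V(v-2V)_++76\zeta^2 .$$
Also, $w^2\le2\zeta^2+12Vx$ there. Using $3V\sigma-VX=3\varepsilon VX$ and $2V-c-4\sigma\ge V/6$, we obtain
$$\mathbb EI\ge(0.2-76\varepsilon)H+(\tfrac16-114\varepsilon)Vc+\varepsilon VX-O(V)(H+Vc+VX).$$
This is nonnegative once $V$ is below an absolute constant. Part 1 follows.

### 6) Expansions

The expansion at zero follows from Part 2 and $\operatorname{Var}Z_1^2=2$.

Near one, put $\ell=1-r$. Uniformly on (1),
$$\Lambda(p,u+x,u+y)=\frac1{u+1}+\frac{M-2}{2(u+1)^3}+O\Big(\frac{\ell^3}{(u+1)^4}\Big).$$
By (11), $F=\frac{\sqrt\pi}2\big(1+\frac{2-M}{16}\big)+O(\ell^3)$. Appendix D shows that $\max(2-M)=8\ell^2/7$, which proves Part 3. ∎

## Appendix D: Proof of Theorem 3

On the segment (1),
$$M=2-(1-r)^2-2(1-r)m+7m^2 .$$
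Minimizing over $m$ shows that $M_0$ is the stated function. It is continuous and nondecreasing.

For the converse, apply Theorem 1 along a subsequence attaining the lower limit. We may assume that the fourth moments are bounded. Then $|f|^2$ is uniformly integrable, so the first inequality in (2) is an equality.

Let $3\theta\le y$ be the eigenvalues of $2\Gamma$, and let $p=|U|^2$. The conditional fourth moment of the limit is
$$p^2+2p\operatorname{tr}\Sigma+4U^T\Sigma U+(\operatorname{tr}\Sigma)^2+2\operatorname{tr}\Sigma^2\ \ge\ M(p,s+3\theta,s+y).$$
Consider the convex quadratic form
$$\mathcal Q(p,\theta,y)=\big(p+\tfrac12(5\theta+y)\big)^2+\tfrac12(y-\theta)^2 .$$
Direct expansion gives
$$M(p,3\theta,y)=\mathcal Q+4p\theta,\qquad M(p+\theta,\theta,y)=\mathcal Q-2\theta^2 .$$
Adding $s$ to the last two arguments adds the same affine function, $4s(p+\frac12(3\theta+y))+2s^2$, to both expressions. With bars denoting means, Jensen's inequality yields
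$$\mathbb EM(p,s+3\theta,s+y)\ge M(\bar p+\bar\theta,\ s+\bar\theta,\ s+\bar y).$$
The last triple satisfies (1) at the rate $s+V/2\ge r'$. By Fatou's lemma, $M^*(r)\ge M_0(r')$. Let $r'\uparrow r$. ∎

## Appendix E: Properties of the Mean Modulus

Put $\Lambda(p,a,b)=e^{-p/a}/\sqrt{ab}$. Then $\mathbb Ee^{-|X|^2/u}=u\Lambda(p,u+x,u+y)$, and so
$$F(p,x,y)=\frac1{2\sqrt\pi}\int_0^\infty\big(1-u\Lambda(p,u+x,u+y)\big)u^{-1/2}\,du. \tag{11}$$

**Lemma 3.**

(a) $F$ is increasing in $p$ and concave in $(p,y)$, and $F(0,x,y)^2\le\pi(x+y)/8$. A planar Gaussian with squared mean length $p$ and covariance eigenvalues $x/2\le y/2$ has mean modulus at most $F(p,x,y)$.

(b) For $p>0$ and $\Delta=y-x\ge0$,
$$F_p=\frac1{2\sqrt\pi}\int_0^{1/x}\Big(\frac{1-xz}{z(1+\Delta z)}\Big)^{1/2}e^{-pz}\,dz .$$
Let $\vartheta$ and $\chi$ be the means of $1/(1+\Delta z)$ and $xz/(1-xz)$ under the normalized integrand. Then
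$$2F_y=\vartheta F_p,\qquad 2F_x=(1+\chi-\vartheta)F_p\le F_p,\qquad \chi\le x/p .$$

(c) For $p>0$ and $0<x\le y$, the Hessian of $F$ in $(p,x)$ has negative determinant.

*Proof.* (a) The function $\Lambda$ is decreasing in $p$ and log-convex in $(p,b)$, and $\sqrt{ab}\le(a+b)/2$. For a general direction of the mean, $p/(u+x)$ is replaced by $p_1/(u+x)+p_2/(u+y)$ with $p_1+p_2=p$, which is no larger. All the assertions now follow from (11).

(b) Differentiate (11) and substitute $z=1/(u+x)$. This gives the formulas for $F_p$ and $F_y$. The heat equation in the variable $\sqrt p$ reads
$$F_x=\tfrac12F_p+pF_{pp}. \tag{12}$$
Integration by parts shows that the mean of $pz$ is $(\vartheta-\chi)/2$. This gives the assertions about $F_x$.

Removing the decreasing weight $(1+\Delta z)^{-1/2}$ can only increase $\chi$. For $\Delta=0$ and $x>0$, the substitution $xz=(1-\cos\omega)/2$ gives
$$\chi=\frac{\mathcal I_0(t)-\mathcal I_1(t)}{\mathcal I_0(t)+\mathcal I_1(t)},\qquad t=\frac p{2x},$$
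where $\mathcal I_0,\mathcal I_1$ are the modified Bessel functions of the first kind. Amos' inequality [16] states that $\mathcal I_1(t)/\mathcal I_0(t)\ge t/(1+\sqrt{1+t^2})$. Hence $\chi\le\sqrt{1+t^2}-t\le x/p$.

(c) Let $\mathbb E'$ refer to the density proportional to $z$ times the integrand in (b). Differentiating (12) gives
$$F_{xp}=F_{pp}\big(\tfrac32-\mathbb E'pz\big),\qquad F_{xx}=F_{pp}\big(\tfrac34-3\mathbb E'pz+\mathbb E'(pz)^2\big).$$
The determinant is therefore $F_{pp}^2\big(\operatorname{Var}'(pz)-\frac32\big)$.

The function
$$h(z)=1-\frac{xz}{1-xz}-\frac{\Delta z}{1+\Delta z}$$
is decreasing and less than one. Two integrations by parts give
$$\mathbb E'pz=1+\tfrac12\mathbb E'h<\tfrac32,\qquad \operatorname{Var}'(pz)=\mathbb E'pz+\tfrac12\operatorname{Cov}'(pz,h)<\tfrac32 .\qquad∎$$
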